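# Adversarial Causal Bayesian Optimization without Information Gain

Claude

*Autonomous unpublished manuscript*

## Abstract

In Adversarial Causal Bayesian Optimization (ACBO), an agent and an adversary intervene on a causal graph whose mechanisms are unknown functions in a reproducing kernel Hilbert space. Existing guarantees pay one of two costs. Ignoring the graph gives $\sqrt T$ regret with a factor exponential in the number of nodes $m$. Modelling the graph brings in the maximum information gain $\gamma_T$, which raises the exponent of $T$ for Matérn kernels and can make the bound vacuous. We show that both costs can be avoided together. With $K$ actions per node, bounded in-degree and a smooth noise density, *Counterfactual Multiplicative Weights* (CF-MW) has regret $\tilde O(m^3\sqrt{KT})$ against an adaptive adversary. This holds for **every bounded kernel**, even when $\gamma_T$ is linear in $T$. A higher-order version has regret $\mathrm{poly}(m)\tilde O(\sqrt T)$ for every mechanism class of polynomial sequential entropy. Lower bounds show that the degree of this polynomial must grow with the entropy exponent, and that regret becomes exponential in $m$ if the noise is removed or the adversary is hidden. For continuous actions, Matérn kernels and Gaussian noise, the whole network can be optimized at the minimax rate of a one-dimensional problem.

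## 1 Introduction

How well must an agent learn a system in order to control it? Bayesian optimization (BO) usually answers with the maximum information gain $\gamma_T$: regret is bounded by the cost of learning the unknown function (Srinivas et al., 2010). Causal BO (Aglietti et al., 2020) tries to lower this cost by splitting the function into mechanisms along a known graph.

Sussex et al. (2024) introduced ACBO, where weather, demand or competitors also act on the mechanisms. Their aim was an exponential saving over methods that ignore the graph. Such methods treat the $K^m$ joint interventions as separate arms and have regret $\tilde O(\sqrt{K^mT})$. Their algorithm CBO-MW instead has regret of order $\gamma_T^{N/2+1}\sqrt T$ on a graph of depth $N$. For any Matérn kernel, this is superlinear once the graph is deep enough. Even the rate $\sqrt{T\gamma_T}$, the usual target in kernelized bandits, would be polynomially worse in $T$ than ignoring the graph.

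In this work, we prove that the information gain can be removed altogether. The mechanisms may be learnable only at a slow nonparametric rate, and the adversary may present a new context in every round. The agent can still compete with all $K^m$ interventions at the rate $\mathrm{poly}(m)\sqrt T$.

CF-MW uses its learned model to transfer each real observation to all other interventions, in such a way that first-order model errors cancel. To do so, it simulates all interventions from a common random seed under which every node takes only a few values. The remaining cost is the sum of the *fourth* powers of the prediction errors. We show that this sum can be kept polylogarithmic for every bounded kernel.

## 2 Background and Problem Statement

We use the model of Sussex et al. (2024). All maps are assumed measurable, $T\ge2$ and $\delta\in(0,1/2)$.

**Structural causal models.** A known DAG has topologically ordered real nodes $X_1,\dots,X_m$ and maximum in-degree $\Delta$. The vector $z_i$ holds the values of the parents of node $i$.

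**Interventions.** The agent chooses $a\in\mathcal A\subseteq\prod_i\mathcal A_i$, where $|\mathcal A_i|\le K$. The adversary chooses $a'=(a_i')_i$ from arbitrary, possibly infinite sets. The nodes take the values
$$x_i=f_i(s_i)+\omega_i,\qquad s_i=(z_i,a_i,a_i').$$
The mechanisms $f_i$ are fixed and unknown. The noise is independent across nodes and rounds.

**Problem statement.** In round $t$, the players choose $a_t$ and $a'_t$ simultaneously. The adversary may use the mechanisms and the whole past. The agent then observes $x_t$ and $a'_t$ and earns $u(x_{m,t})$, for a known $u:\mathbb R\to[0,1]$. Write $r(a,a')$ for the expected reward.

**Performance metric.** The regret is
$$R(T)=\max_{b\in\mathcal A}\sum_{t=1}^T r(b,a'_t)-\sum_{t=1}^T r(a_t,a'_t).$$
Clipping to $[0,1]$ as $u$ gives the reward of Sussex et al. For an unbounded reward $X_m$, let $u$ clip to $[-c,c]$ and rescale, with $c=B+\sigma\sqrt{2\log T}$ and $B,\sigma$ as below. Regret measured in $X_m$ is then at most $2cR(T)+O(\sigma)$.

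**Regularity assumptions.**

**Assumption 1.** Each $f_i$ has norm at most $B$ in the reproducing kernel Hilbert space (RKHS) of a known kernel $k_i$ with $k_i(s,s)\le1$.

In particular $|f_i|\le B$. A kernel defined on only part of the input space is extended by zero.

**Assumption 2 (with exponent $q$).** Each $\omega_i$ is $\sigma$-sub-Gaussian with a known density $\varphi_i$. The function $\varphi_i^{1/q}$ is locally absolutely continuous, and
$$\big(\mathbb E|\varphi_i'(\omega_i)/\varphi_i(\omega_i)|^q\big)^{1/q}=q\,\|(\varphi_i^{1/q})'\|_q\le L .$$

For every $q$, this covers Gaussian noise and the bounded noise with density proportional to $e^{-1/(1-x^2)}$ on $(-1,1)$, which we call *bump noise*. Sussex et al. need no density, and Theorem 3(b) shows that our conclusion requires some condition on the noise. Unlike them, we need no Lipschitz condition and no compact domain. We set
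$$\kappa=1+2BL,\qquad W=K\kappa^{\Delta+1}.$$

## 3 Related Work

**Causal Bayesian optimization.** The bounds of Sussex et al. (2023, 2024) contain a power of $\gamma_T$ that grows with depth. Yan et al. (2024) treat general mechanism classes without an adversary, with a bound that multiplies eluder dimension and metric entropy. Zhang and Lu (2026) obtain Bayesian regret of order $\sqrt{T\gamma_T}$ under posterior stability assumptions, also without an adversary. All of these bounds are exponential in depth. Lattimore et al. (2016) share observations between interventions by importance weighting, but require known interventional distributions.

**Adversarial bandits and model-based control.** GP-MW (Sessa et al., 2019) treats a single node and pays $\gamma_T\sqrt T$. The best bounds for adversarial kernel bandits have order $\sqrt{T\gamma_T}$ (Iwazaki, 2026; Zhang et al., 2026). Kakade et al. (2020) use Gaussian noise to obtain polynomial horizon dependence in kernelized control, with regret of order $\gamma_T\sqrt T$. Levy et al. (2023) compete with context-dependent optimal policies, a stronger benchmark, and pay the square root of $T$ times the total estimation error.

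**Techniques.** The second-order role of model error is familiar from semiparametric statistics (Robins et al., 2008; Foster and Syrgkanis, 2023). Our simulator uses the layered multishift coupler of Wilson (2000). Inferring noise variables to evaluate other policies appears in Oberst and Sontag (2019). The projection estimator and its bonus come from adversarial linear bandits (Dani et al., 2007; Bartlett et al., 2008). Our predictor combines defensive forecasting (Vovk et al., 2005) with sequential covers (Ben-David et al., 2009; Rakhlin et al., 2015).

## 4 Method

CF-MW has an integer *order* $h\ge1$, and we put $q=2h+2$. The main theorem uses $h=1$.

### 4.1 Mechanism predictors

Before round $t$, the predictor of node $i$ provides a function $\mu_{i,t}$ with values in $[-B,B]$. We require only that, with probability at least $1-\delta/2$,
$$\sum_{t=1}^T|f_i(s_{i,t})-\mu_{i,t}(s_{i,t})|^q\le\Gamma\qquad\text{for all }i.\tag{1}$$
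No confidence intervals are needed. Under Assumption 1, the sum of squared errors can be of order $\sqrt T$. Appendix A.1 nevertheless achieves (1) with $q=4$ and polylogarithmic $\Gamma$.

### 4.2 The CF-MW algorithm

Fix a round with sampling distribution $p$ and observed adversary action $a'$. Section 4.3 builds a simulator $x(b,\zeta)$ driven by a random seed $\zeta$. For each $b\in\mathcal A$, it has the law of the system with mechanisms $\mu_i$ under $(b,a')$. Let $s_i(b,\zeta)$ be the simulated input of node $i$.

For a fixed seed, call a function of $b$ *local* if it depends only on $(s_i(b,\zeta),x_i(b,\zeta))$ for one $i$. Let $\mathcal V_\zeta\subseteq\mathbb R^{\mathcal A}$ be the span of all products of $h$ local functions. Write the orthogonal projection onto $\mathcal V_\zeta$ in $L^2(p)$ as
$$(\Pi_\zeta g)(b)=\sum_a p(a)\Pi_\zeta(b,a)g(a),\qquad \Lambda_\zeta(b)=\Pi_\zeta(b,b).$$
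Let $[y]$ denote $y$ clipped to $[-1,1]$.

> **Algorithm 1: CF-MW.** Input: order $h$, rate $\eta\le1/8$ and predictors. Set $w_1\equiv1$. For $t=1,\dots,T$:
>
> 1. Play $a_t\sim p_t\propto w_t$. Observe $x_t$ and $a'_t$.
> 2. Draw $\zeta_t$ from the law of the seed given $x(a_t,\zeta)=x_t$. Draw $\zeta_t'$ independently from the unconditional law.
> 3. For each $b\in\mathcal A$, set
> $$Z_t(b)=\eta\,\big(1-u(x_m(b,\zeta_t))\big)\,\Pi_{\zeta_t}(b,a_t)\,\mathbf 1\{\eta\Lambda_{\zeta_t}(b)\le1\},$$
> $$\beta_t(b)=\min\{1,\eta\Lambda_{\zeta'_t}(b)\},\qquad w_{t+1}(b)=w_t(b)\,e^{-[Z_t(b)]+8\eta\beta_t(b)}.$$
> 4. Update the predictors.

To see why this works, write the likelihood ratio of the true system to the model as $G=\prod_i(1+d_i)$. Each $d_i$ is an unknown local function. Ignoring truncation and mismatched supports, the true loss of $b$ is $\mathbb E_\zeta[(1-u)G(b)]$, while $Z_t(b)/\eta$ has mean $\mathbb E_\zeta[(1-u)(\Pi G)(b)]$. Every term of degree at most $h$ in the $d_i$ lies in $\mathcal V_\zeta$, so the projection reproduces it exactly. The bias therefore has order $h+1$ in the model error. The average variance is controlled by $\dim\mathcal V_\zeta$.

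### 4.3 The coupled simulator

Reusing the same additive noise for all $b$ could give a node $|\mathcal A|$ different values. Wilson's coupler avoids this. Independently for each node $i$:

1. Draw $(\omega,y)$ uniformly from the region under the graph of $\varphi_i$.
2. Let $I$ be the component of $\{\varphi_i>y\}$ containing $\omega$, with its left endpoint added.
3. Draw $\upsilon$ uniformly from $[0,1)$ and set $\zeta_i=(I,\upsilon)$.

Let $Q_i(\mu)$ be the unique point of the lattice $|I|(\upsilon+\mathbb Z)$ in $\mu+I$. In topological order, define
$$x_i(b,\zeta)=Q_i\big(\mu_i(s_i(b,\zeta))\big).$$

To sample a seed given $(a,x)$, put $\omega=x_i-\mu_i(s_i)$ and draw $y$ uniformly from $(0,\varphi_i(\omega))$. Take the corresponding $I$, and choose $\upsilon$ so that the lattice contains $x_i$. If $\varphi_i(\omega)=0$, draw $\zeta_i$ unconditionally.

## 5 Analysis

Our main result is the following. All proofs are in the appendix.

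**Theorem 1.** *Suppose that Assumption 1 holds, and that Assumption 2 holds with $q=4$. Run CF-MW with $h=1$, the predictors of Lemma 2 and the rate in (7). Against every adaptive adversary, with probability at least $1-\delta$,*
$$R(T)=O\Big(\sqrt{mWT\log(|\mathcal A|/\delta)}+m^3L^2B(B+\sigma)\log(mT/\delta)\sqrt{WT}\Big),$$
*where the implied constant is absolute.*

Since $\log|\mathcal A|\le m\log K$, this is $\tilde O(m^3\sqrt{KT})$ for fixed $\Delta,B,L,\sigma$.

**Comparison with CBO-MW.** Up to logarithms, the bound of Sussex et al. (2024) is
$$\sqrt{T\log|\mathcal A|}+(B+\sqrt{\gamma_T})^{N+1}(\Delta L_\sigma L_f)^N\,m\sqrt{T\gamma_T},$$
where $L_\sigma$ and $L_f$ are Lipschitz constants. Theorem 1 contains none of $\gamma_T$, $N$, $L_\sigma$ and $L_f$. In exchange it pays $\sqrt W$, which does not grow with $T$ or $m$.

This is consistent with lower bounds for kernel bandits. Those bounds let the agent choose among more and more distinguishable inputs as $T$ grows. Here, once $a'_t$ is fixed, the agent can steer each node to only about $W$ distinguishable configurations.

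**General mechanisms.** An *expert* is a sequence of maps $v_t(s_1,\dots,s_t)\in[-B,B]$. A set of experts *$\epsilon$-covers* a class $\mathcal F$ if, for every $f\in\mathcal F$ and every $s_1,\dots,s_T$, some expert satisfies $|v_t(s_1,\dots,s_t)-f(s_t)|\le\epsilon$ for all $t$. We say that $\mathcal F$ has *sequential entropy* $(H,\alpha)$ if it has an $\epsilon$-cover of log-size at most $H(B/\epsilon)^\alpha$ for every $\epsilon\le B$. Any cover in the supremum norm qualifies.

**Theorem 2.** *Suppose each $f_i$ lies in a known class of functions bounded by $B$, with sequential entropy $(H,\alpha)$, $\alpha>0$. Let $h=\lceil\alpha/2\rceil$, and let Assumption 2 hold with $q=2h+2$. Then CF-MW of order $h$ satisfies, with probability at least $1-\delta$,*
$$R(T)\le C\,m^{3(h+1)/2}\sqrt{W^h(1+H)\,T}\,\log(mKT/\delta),$$
*where $C$ depends only on $h,B,L,\sigma$.*

Thus Hölder smoothness of any positive order, on a bounded domain of any fixed dimension, already gives the rate $\sqrt T$.

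The proofs use only that the action at node $i$ takes at most $K$ values and is determined by $b$ and $x_1,\dots,x_{i-1}$. Theorem 1 therefore also holds when $\mathcal A$ is any finite class of feedback policies, as in episodic control.

**Lower bounds.** The next result explains the assumptions and the remaining factors.

**Theorem 3.** *There is an absolute constant $c>0$ such that each setting below contains a family of problems on which every algorithm has worst-case expected regret at least the stated amount.*

*(a) Under the assumptions of Theorem 1, with $B=3J$ for an integer $2\le J\le K$, $\sigma=1$ and $L=O(1)$: $\frac1{32}\sqrt{KJ^\Delta T}$, for $T\ge KJ^\Delta$.*

*(b) Under Assumption 1 with $K=2$, $\Delta=1$, $B=1$, $m\ge2$ and noise only at the reward node: $\frac1{32}\sqrt{2^{m-1}T}$, for $T\ge2^{m-1}$.*

*(c) With $K=2$, $\Delta=3$, bump noise and known bounded mechanisms, but with $a'_t$ never revealed: $\frac1{32}e^{cm}\sqrt T$, for infinitely many $m$ and all large $T$.*

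*(d) With $K=2$, $\Delta=3$, bump noise, bounded $O(1)$-Lipschitz mechanisms and observed $a'_i\in[0,1]^d$: $\frac1{32}(cm/h)^{h/2}\sqrt T$, for any integer $1\le h<d/2$, any $m=3hn$ with $n\ge2$, and all large $T$.*

Part (a) shows that the factor $\sqrt K$ and the exponential dependence on $\Delta$ are necessary. The class in (d) has $\alpha=d+3$. By Theorem 2 and part (d), the best power of $m$ in a $\tilde O(\sqrt T)$ bound for this class lies between $d/4-O(1)$ and $3d/4+O(1)$.

## 6 Computational Considerations in Larger Action Spaces

**Many actions per node.** When $K$ is large, smoothness in the agent's own action can replace it. The *effective dimension* of a kernel with feature map $\Phi$ is the supremum of $\operatorname{tr}\Sigma(\Sigma+I/T)^{-1}$ over $\Sigma=\sum_ap(a)\Phi(a)\otimes\Phi(a)$, where $p$ is a finitely supported distribution. Let $d_T$ be the supremum of the effective dimensions of the kernels
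$$(a,\tilde a)\mapsto k_i\big((z,a,a'),(z,\tilde a,a')\big)$$
and their squares, over all $i,z,a'$. It concerns one action variable at a time, and $d_T\le K$.

**Theorem 4.** *Under Assumption 1 with $N(0,\sigma^2)$ noise, a variant of CF-MW satisfies, with probability at least $1-\delta$,*
$$R(T)\le\mathrm{poly}\big(m,B/\sigma,\log(T/\delta)\big)\sqrt{\kappa^\Delta(1+d_T)\,T\log(2|\mathcal A|)} .$$
*For $\mathcal A=[0,1]^m$ and Matérn-$\nu$ kernels of fixed length scale, it attains*
$$R(T)\le\mathrm{poly}\big(m,B/\sigma,\log(T/\delta)\big)\,\kappa^{\Delta/2}\,T^{\frac{\nu+1}{2\nu+1}}.$$

This exponent of $T$ does not depend on the depth, the in-degree or the dimension of the adversary's actions. It is optimal: with reward $X_m$, regret $\Omega(T^{(\nu+1)/(2\nu+1)})$ is unavoidable for one node and no adversary (Scarlett et al., 2017).

**Running time.** Like CBO-MW, Algorithm 1 enumerates $\mathcal A$. Given the predictors and a sampler for the seeds, a round needs only linear algebra, in time $\mathrm{poly}(|\mathcal A|,m^h)$. The predictor for arbitrary kernels enumerates a cover and takes exponential time. For common kernels, it can be replaced by kernel ridge regression. Let $\gamma_n$ be the supremum of $\frac12\log\det(I+\mathbf K)$ over nodes and $n$-point Gram matrices $\mathbf K$.

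**Proposition 5.** *Suppose Assumption 1 holds and $\gamma_n\le C_\gamma n^\theta$ for all $n$, with $0<\theta<1$. Let $h=\lceil2\theta/(1-\theta)\rceil$. Then (1) holds with $\Gamma=\mathrm{polylog}(mT/\delta)$ for predictors running in time $\mathrm{poly}(T)$. Under Assumption 2 with $q=2h+2$, the resulting regret is $\tilde O(m^{3(h+1)/2}\sqrt{W^hT})$. Constants depend on $\theta,C_\gamma,B,L,\sigma$.*

This covers linear, squared exponential and Matérn kernels ($\nu>1/2$) on bounded domains (Vakili et al., 2021).

## 7 Conclusion

With smooth noise and bounded in-degree, a causal graph gives an exponential saving in $m$ at no polynomial cost in $T$, whatever the kernels and however the adversary plays. Two questions remain open: the optimal power of $m$ in Theorem 1, and whether a polynomial-time predictor suffices for all bounded kernels.

## References

- Y. Abbasi-Yadkori. *Online learning for linearly parametrized control problems.* PhD thesis, University of Alberta, 2012.
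- V. Aglietti, X. Lu, A. Paleyes, J. González. Causal Bayesian optimization. AISTATS, 2020.
- P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.
- P. Bartlett, V. Dani, T. Hayes, S. Kakade, A. Rakhlin, A. Tewari. High-probability regret bounds for bandit online linear optimization. COLT, 2008.
- S. Ben-David, D. Pál, S. Shalev-Shwartz. Agnostic online learning. COLT, 2009.
- V. Dani, T. Hayes, S. Kakade. The price of bandit information for online optimization. NeurIPS, 2007.
- D. Foster, V. Syrgkanis. Orthogonal statistical learning. Ann. Statist., 2023.
- S. Iwazaki. Nearly optimal algorithms for adversarial kernelized bandits. arXiv:2605.10299, 2026.
- S. Kakade, A. Krishnamurthy, K. Lowrey, M. Ohnishi, W. Sun. Information theoretic regret bounds for online nonlinear control. NeurIPS, 2020.
- F. Lattimore, T. Lattimore, M. Reid. Causal bandits: learning good interventions via causal inference. NeurIPS, 2016.
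- O. Levy, A. Cohen, A. Cassel, Y. Mansour. Efficient rate optimal regret for adversarial contextual MDPs using online function approximation. ICML, 2023.
- Q. Liu, Y. Wang, C. Jin. Learning Markov games with adversarial opponents: efficient algorithms and fundamental limits. ICML, 2022.
- M. Oberst, D. Sontag. Counterfactual off-policy evaluation with Gumbel-max structural causal models. ICML, 2019.
- A. Rakhlin, K. Sridharan, A. Tewari. Online learning via sequential complexities. JMLR, 2015.
- J. Robins, L. Li, E. Tchetgen Tchetgen, A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. IMS Collections, 2008.
- J. Robins, E. Tchetgen Tchetgen, L. Li, A. van der Vaart. Semiparametric minimax rates. Electron. J. Stat., 2009.
- J. Scarlett, I. Bogunovic, V. Cevher. Lower bounds on regret for noisy Gaussian process bandit optimization. COLT, 2017.
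- P. G. Sessa, I. Bogunovic, M. Kamgarpour, A. Krause. No-regret learning in unknown games with correlated payoffs. NeurIPS, 2019.
- N. Srinivas, A. Krause, S. Kakade, M. Seeger. Gaussian process optimization in the bandit setting. ICML, 2010.
- S. Sussex, A. Makarova, A. Krause. Model-based causal Bayesian optimization. ICLR, 2023.
- S. Sussex, P. G. Sessa, A. Makarova, A. Krause. Adversarial causal Bayesian optimization. ICLR, 2024.
- S. Vakili, K. Khezeli, V. Picheny. On information gain and regret bounds in Gaussian process bandits. AISTATS, 2021.
- M. Valko, N. Korda, R. Munos, I. Flaounas, N. Cristianini. Finite-time analysis of kernelised contextual bandits. UAI, 2013.
- V. Vovk, A. Takemura, G. Shafer. Defensive forecasting. AISTATS, 2005.
- J. Whitehouse, Z. S. Wu, A. Ramdas. On the sublinear regret of GP-UCB. NeurIPS, 2023.
- D. B. Wilson. Layered multishift coupling for use in perfect sampling algorithms. Fields Inst. Commun., 2000. arXiv:math/9912225.
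- Z. Yan, D. Wei, D. Katz-Rogozhnikov, P. Sattigeri, A. Tajer. Causal bandits with general causal models and interventions. AISTATS, 2024.
- H. Zhang, Q. Lu. Causal Bayesian optimization with mechanism-adaptive kernel ensembles. arXiv:2612.21483, 2026.
- Y.-J. Zhang, H. Qiu, J. Scarlett, K. Jamieson. Near-optimal regret in adversarial kernel bandits. arXiv:2605.26585, 2026.

# Appendix

## A Proof of Theorems 1 and 2

### A.1 The predictors

Fix a node, drop its index, and write $e_t=f(s_t)-\mu_t(s_t)$. The noise $\omega_t$ is independent of the past and of $s_t$.

**Lemma 1.** *The RKHS ball of Assumption 1 has sequential entropy $(\log(2T+1),2)$.*

*Proof.* For each $n\in\mathbb Z^T$ with $\|n\|_1\le B^2/\epsilon^2$, take the expert $\epsilon\sum_{\tau\le t}n_\tau k(s_\tau,s_t)$, clipped to $[-B,B]$. There are at most $(2T+1)^{B^2/\epsilon^2}$ of these.

Given $f$ and the inputs, run the perceptron from $g=0$. In round $t$, as long as $|f(s_t)-g(s_t)|>\epsilon$, add $\epsilon\,\mathrm{sign}(f(s_t)-g(s_t))\,k(s_t,\cdot)$ to $g$. Each step lowers $\|f-g\|_k^2$ by at least $2\epsilon^2-\epsilon^2$. So there are at most $B^2/\epsilon^2$ steps, and the signed step counts define an expert that tracks $f$. ∎

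**Lemma 2.** *Let $f$ lie in a class bounded by $B$ with sequential entropy $(H,\alpha)$. Let $q\ge2+\alpha$ and $J=\lceil\log_2T\rceil$. There is a predictor such that, with probability at least $1-\delta$,*
$$\sum_t|e_t|^q\le(3B)^q+64\cdot6^qB^{q-2}(B^2+\sigma^2)\,J\,\big(H+\log(2J/\delta)\big).$$

*Proof.* For $j=1,\dots,J$, let $V_j$ be a cover at scale $\epsilon_j=2^{-j}B$. Give each $v\in V_j$ the initial weight $c_1(v)=1/(J|V_j|)$. For an input $s$ and a candidate prediction $\mu$, let
$$\psi_v=\mathrm{sign}(v_t-\mu)\,(|v_t-\mu|-\epsilon_j)_+,\qquad v_t=v_t(s_1,\dots,s_{t-1},s).$$
The sum $\sum_vc_t(v)\psi_v$ over all scales is continuous in $\mu$, nonnegative at $-B$ and nonpositive at $B$. Let $\mu_t(s)$ be its least zero in $[-B,B]$. Let $\psi_{v,t}$ be the value of $\psi_v$ at $s=s_t$ and $\mu=\mu_t(s_t)$.

The residual $x_t-\mu_t(s_t)=e_t+\omega_t$ is observed. With $\lambda=1/(16(B^2+\sigma^2))$, update
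$$c_{t+1}(v)=c_t(v)\exp\big(\lambda\psi_{v,t}(e_t+\omega_t)-\lambda\psi_{v,t}^2/4\big).$$
Put $y=\lambda\psi_{v,t}e_t$. Since $|\psi_{v,t}|,|e_t|\le2B$, we have $|y|\le1/4$. Given the past and $s_t$, the multiplier has mean at most
$$\exp\big(y+\lambda^2\sigma^2\psi_{v,t}^2/2-\lambda\psi_{v,t}^2/4\big)\le e^{y-y^2}\le1+y .$$
As $\sum_vc_t(v)\psi_{v,t}=0$, the total weight is a supermartingale. So is
$$\sum_vc_1(v)\exp\Big(-\lambda\sum_{\tau\le t}(\psi_{v,\tau}\omega_\tau+\psi_{v,\tau}^2/4)\Big).$$
With probability at least $1-\delta$, both end at most at $2/\delta$. Taking logarithms of individual terms and adding gives, for all $j$ and $v\in V_j$,
$$\lambda\sum_t(\psi_{v,t}e_t-\psi_{v,t}^2/2)\le2\log(2J|V_j|/\delta).$$

For an expert in $V_j$ that tracks $f$, we have $\psi_{v,t}e_t\ge\psi_{v,t}^2$ and $|\psi_{v,t}|\ge(|e_t|-2\epsilon_j)_+$. Hence
$$\#\{t:|e_t|>3\epsilon_j\}\le\frac{4\log(2J|V_j|/\delta)}{\lambda\epsilon_j^2}.$$
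A round with $3\epsilon_j<|e_t|\le6\epsilon_j$ contributes at most $(6\epsilon_j)^q$. Rounds with $|e_t|\le3\epsilon_J$ contribute at most $(3B)^q$ in total. Sum over $j$, using $\epsilon_j^{q-2}(B/\epsilon_j)^\alpha\le B^{q-2}$. ∎

### A.2 The simulator

We now fix a round, condition on the past and on $a'_t$, and drop $t$. We write $\mathbb E_\zeta$ for expectation over an unconditional seed, and $\|\cdot\|_p$ for the norm of $L^2(p)$.

**Lemma 3.** *The simulator and the conditional sampler of Section 4.3 have the stated laws. Moreover, with $D=(mW)^h$,*
$$\sum_ap(a)\Pi_\zeta(b,a)^2\le\Lambda_\zeta(b),\qquad\mathbb E_\zeta\sum_bp(b)\Lambda_\zeta(b)\le D.\tag{2}$$

*Proof.* Given $(y,I)$, both $\omega$ and $Q_i(\mu)-\mu$ are uniform on $I$. So $(Q_i(\mu)-\mu,y)$ is uniform under the graph of $\varphi_i$. Also, $I$ and $Q_i(\mu)$ determine $\upsilon$. This proves both laws at one node. Given the action and the earlier seeds, the law of $(x_i,\zeta_i)$ depends on those seeds only through $x_1,\dots,x_{i-1}$. The laws therefore factor over nodes as claimed.

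Let $N_i=|Q_i([-B,B])|$. This is at most the number of lattice points in an interval of length $2B+|I|$, so $\mathbb E N_i\le1+2B\,\mathbb E[1/|I|]$. Distinct components of $\{\varphi_i>y\}$ have distinct left endpoints, at which $\varphi_i=y$. Banach's indicatrix formula and Hölder's inequality give
$$\mathbb E\frac1{|I|}=\int_0^\infty\#\{\text{components of }\{\varphi_i>y\}\}\,dy\le\int_0^\infty\#\varphi_i^{-1}(y)\,dy=\int|\varphi_i'|\le L .$$
Thus $\mathbb EN_i\le\kappa$.

The space $\mathcal V_\zeta$ is spanned by indicators of the joint values of $(s_i,x_i)$ along $h$-tuples of nodes. Each of the $m^h$ tuples has at most $K^h\prod_jN_j$ joint values, where $j$ runs over at most $h(\Delta+1)$ distinct nodes. The $N_j$ are independent, so $\mathbb E_\zeta\dim\mathcal V_\zeta\le D$. Finally, an orthogonal projection satisfies the first part of (2) with equality, and $\sum_bp(b)\Lambda_\zeta(b)=\dim\mathcal V_\zeta$. ∎

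By Cauchy–Schwarz, (2) implies
$$|(\Pi g)(b)|\le\sqrt{\Lambda(b)}\,\|g\|_p\qquad\text{for all }g\in\mathbb R^{\mathcal A}.\tag{3}$$

### A.3 The bias

Let $P$ and $\hat P$ be the true and simulated laws of $(a,x)$ with $a\sim p$. Consider a set of *good* pairs $(a,x)$ on which $P$ has a density at most $2$ with respect to $\hat P$. All other pairs are *bad*. Let $G(b,\zeta)$ be this density at $(b,x(b,\zeta))$ if that pair is good, and $0$ otherwise. We call the set *$\mathcal E$-admissible* if there is a function $\Xi(\zeta)$ with
$$|(\Pi G)(b)-G(b)|\le4\sqrt{\Lambda(b)}\,\Xi\ \text{ for all }b,\qquad\mathbb E_\zeta\Xi^2\le2\mathcal E,\qquad P(\text{bad})\le\mathcal E.\tag{4}$$
The set is used only in the analysis. Write $e_i=f_i(s_i)-\mu_i(s_i)$.

**Lemma 4.** *There is an admissible set with $\mathcal E=(6mL)^q\sum_i\mathbb E_P|e_i|^q$.*

*Proof.* Let $\pi_i=\varphi_i(x_i-f_i(s_i))$ and $\hat\pi_i=\varphi_i(x_i-\mu_i(s_i))$. Put
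$$\rho_i=\frac{|\pi_i-\hat\pi_i|}{\pi_i+\hat\pi_i},\qquad M_i=\min\{1,6m\rho_i\}^{h+1},\qquad M=\max_iM_i,$$
with $0/0=1$. Call node $i$ good if $M_i<1$, and call a pair good if all its nodes are good.

Let $d_i=\pi_i/\hat\pi_i-1$ at a good node, and $d_i=0$ otherwise. At a good node,
$$|d_i|\le\frac{2\rho_i}{1-\rho_i}\le3\rho_i\le\frac1{2m}.$$
So the likelihood ratio of any prefix of good nodes lies in $[1/2,2]$.

*Approximation.* Let $G_h=\sum_{|S|\le h}\prod_{i\in S}d_i$, where $S$ ranges over sets of nodes. The $d_i$ are local, so $G_h\in\mathcal V_\zeta$. On a good pair, $G=\prod_i(1+d_i)$ and $\sum_i|d_i|\le\frac12M^{1/(h+1)}$. Therefore
$$|G-G_h|\le\sum_{j>h}\Big(\sum_i|d_i|\Big)^j\le M .$$
On a bad pair, $G=0$, $M=1$ and $|G_h|\le e^{1/2}$. So $|G-G_h|\le2M$ everywhere.

Each $M_i$ is also local. By (3),
$$M_i(b)=(\Pi M_i)(b)\le\sqrt{\Lambda(b)}\,\|M\|_p .$$
This bounds the error at any intervention by the error under $p$. Since $\Pi G_h=G_h$, we obtain
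$$|(\Pi G)(b)-G(b)|\le|\Pi(G-G_h)(b)|+2M(b)\le4\sqrt{\Lambda(b)}\,\|M\|_p .$$
Take $\Xi=\|M\|_p$, so that $\mathbb E_\zeta\Xi^2=\mathbb E_{\hat P}M^2$.

*Size of $M$.* For $y\ge y'\ge0$, convexity gives $y-y'\le q\,y^{1-1/q}(y^{1/q}-y'^{1/q})$. Together with $\|g(\cdot-e)-g\|_q\le|e|\,\|g'\|_q$ for $g=\varphi_i^{1/q}$, this yields
$$\int\rho_i^q\,(\pi_i+\hat\pi_i)\,dx_i\le q^q\int|\pi_i^{1/q}-\hat\pi_i^{1/q}|^q\,dx_i\le(L|e_i|)^q.\tag{5}$$
By considering the first bad node, if there is one,
$$M^2\le\sum_i\mathbf 1\{\text{all nodes before }i\text{ are good}\}\,(6m\rho_i)^q .$$
Integrate the $i$th term over $x_i$ using (5). Under $P$, this gives $P(\text{bad})\le\mathbb E_PM^2\le\mathcal E$. On good prefixes $\hat P\le2P$, so the same computation gives $\mathbb E_{\hat P}M^2\le2\mathcal E$. ∎

### A.4 The weights

**Lemma 5.** *Suppose that in each round (2) holds and there is an $\mathcal E_t$-admissible set, where $\mathcal E_t$ is determined by the past and $a'_t$. With probability at least $1-3\delta/8$,*
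$$R(T)\le48\eta DT+\frac{13\sum_t\mathcal E_t+2\log(8|\mathcal A|/\delta)}\eta+\sqrt{T\log(8/\delta)} .$$

*Proof.* Fix a round and an intervention $b$. Define
$$\ell(b)=1-r(b,a'),\qquad\tilde\ell(b)=\mathbb E_\zeta\big[(1-u(x_m(b,\zeta)))\,G(b,\zeta)\big].$$
The second quantity is the true expected loss restricted to good pairs. Hence
$$\tilde\ell(b)\le\ell(b)\le\tilde\ell(b)+P(\text{bad}\mid a=b).$$
Let $\chi=\mathbf 1\{\eta\Lambda(b)\le1\}$ and $\bar\beta(b)=\mathbb E\beta(b)=\mathbb E_\zeta[\chi\eta\Lambda(b)+1-\chi]$.

The seed $\zeta_t$ is drawn from its conditional law under the model. On the good event, $(a_t,\zeta_t)$ therefore has density $G(a,\zeta)$ with respect to the product of $p$ and the seed law. It follows that
$$\mathbb E[\mathbf 1_{\rm good}Z(b)]=\eta\,\mathbb E_\zeta\big[\chi\,(1-u(x_m(b,\zeta)))\,(\Pi G)(b)\big].$$
Use (2), (4), $G\le2$ and $4\eta\sqrt\Lambda\,\Xi\le2\eta^2\Lambda+2\Xi^2$ to get
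$$\big|\mathbb E[\mathbf 1_{\rm good}Z(b)]-\eta\tilde\ell(b)\big|\le2\eta\bar\beta(b)+4\mathcal E,\qquad\mathbb E[\mathbf 1_{\rm good}Z(b)^2]\le2\eta\bar\beta(b).$$
For every real $y$, $e^{[y]}\le1+y+y^2$. Apply this on the good event, and $e^{[y]}\le3$ on the bad event. Then
$$\mathbb E\,e^{\pm[Z(b)]}\le1\pm\eta\tilde\ell(b)+4\eta\bar\beta(b)+6\mathcal E.\tag{6}$$

The bonus is independent of $Z(b)$, and $0\le8\eta\beta(b)\le1$. Hence
$$\mathbb Ee^{-8\eta\beta(b)}\le e^{-4\eta\bar\beta(b)},\qquad\mathbb Ee^{8\eta\beta(b)}\le1+16\eta\bar\beta(b).$$
Combining these with (6), and using $4+16e\le48$, gives
$$\mathbb E\frac{w_t(b)}{w_{t+1}(b)}\le e^{\eta\ell(b)+6\mathcal E},\qquad\mathbb E\frac{w_{t+1}(b)}{w_t(b)}\le1-\eta\tilde\ell(b)+48\eta\bar\beta(b)+6\mathcal E .$$
Average the second inequality over $b\sim p$. By (2), $\sum_bp(b)\bar\beta(b)\le\eta D$. With $\ell(p)=\sum_bp(b)\ell(b)$, we get
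$$\mathbb E\frac{\sum_bw_{t+1}(b)}{\sum_bw_t(b)}\le\exp\big(-\eta\ell(p)+48\eta^2D+7\mathcal E\big).$$

These bounds hold conditionally on the past and $a'_t$, so they define supermartingales. By Markov's inequality and a union bound, with probability at least $1-\delta/4$, for all $b$,
$$-\log w_{T+1}(b)\le\sum_t\big(\eta\ell_t(b)+6\mathcal E_t\big)+\log\frac{8|\mathcal A|}\delta,$$
$$\log\sum_aw_{T+1}(a)\le\sum_t\big(-\eta\ell_t(p_t)+48\eta^2D+7\mathcal E_t\big)+\log\frac{8|\mathcal A|}\delta .$$
The left sides have a nonnegative sum, so adding bounds $\sum_t(\ell_t(p_t)-\ell_t(b))$. By Azuma–Hoeffding, $\sum_t(\ell_t(a_t)-\ell_t(p_t))\le\sqrt{T\log(8/\delta)}$ with probability at least $1-\delta/8$. ∎

### A.5 Completing the proofs

Assume (1), and let $Y_t=\sum_i|e_{i,t}|^q\in[0,y]$, where $y=m(2B)^q$. Write $\mathbb E_t$ for expectation given the past and $a'_t$. Since $\mathbb E_te^{-Y_t/y}\le e^{-\mathbb E_tY_t/(2y)}$, with probability at least $1-\delta/8$,
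$$\sum_t\mathbb E_tY_t\le2\sum_tY_t+2y\log(8/\delta).$$
Set
$$C_T=\log\frac{8|\mathcal A|}\delta+m(6mL)^q\Big(\Gamma+(2B)^q\log\frac8\delta\Big),\qquad\eta=\min\Big\{\frac18,\sqrt{\frac{C_T}{DT}}\Big\}.\tag{7}$$
Lemmas 3–5 give, with probability at least $1-\delta$,
$$R(T)\le75\sqrt{(mW)^h\,C_T\,T}.\tag{8}$$
If $\eta=1/8$, this already follows from $R(T)\le T$.

Apply Lemma 2 at every node with failure probability $\delta/(2m)$. For Theorem 1, Lemma 1 and $q=4$ give $\Gamma=O(B^2(B^2+\sigma^2)\log^2(mT/\delta))$. For Theorem 2, $q\ge2+\alpha$ gives $\Gamma\le C(1+H)\log^2(mT/\delta)$. Substituting into (8) proves both theorems. ∎

## B Proof of Theorem 3

We use the standard argument of Auer et al. (2002). Consider environments $0,1,\dots,N$, with $N\ge2$, in which rounds are independent given the actions. Let $A_1,\dots,A_N$ be disjoint sets of actions. Suppose that, for each $j\ge1$:

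- Outside $A_j$, environments $0$ and $j$ give the same feedback law.
- Inside $A_j$, the divergence $\mathrm{KL}(P_0\|P_j)$ of one round is at most $\iota\le N/(8T)$.
- In environment $j$, actions in $A_j$ share a mean reward that exceeds all others by at least $g$.

Let $T_j$ count the plays in $A_j$. The chain rule and Pinsker's inequality give $\mathbb E_jT_j/T\le\mathbb E_0T_j/T+\sqrt{\iota\,\mathbb E_0T_j/2}$. The average over $j$ is at most $1/2+1/4$. So some environment has
$$\mathbb ER(T)\ge gT/4.\tag{9}$$
If this environment is a mixture of instances, the bound holds for one of them.

**Part (a).** Take $\Delta$ roots with actions in $\{0,\dots,J-1\}$, means $3a_i$, kernel $a\tilde a/J^2$ and bump noise. They are the parents of a reward node with $K$ actions, $N(0,1)$ noise and $u(x)=\mathbf 1\{x>0\}$. The input of this node identifies the joint action, of which there are $N=KJ^\Delta$. Its kernel is the indicator that two inputs identify the same joint action.

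In environment $j$, its mean is $\epsilon=\frac12\sqrt{N/T}$ on action $j$ and zero elsewhere. Then $\iota=\epsilon^2/2$ and $g\ge\epsilon/4$, and (9) applies.

**Part (b).** The chain $x_i=(x_{i-1}+a_i)/2$, with $x_0=0$, encodes $m-1$ binary actions in $x_{m-1}$. Its mechanisms have norm $1$ for the kernel $\langle s,\tilde s\rangle/2$ on $[0,1]^2$. Attach the reward node of part (a), with a single action, and take $N=2^{m-1}$.

**Parts (c) and (d).** We hide a parity behind random signs. Related constructions appear in Markov games (Liu et al., 2022) and in functional estimation (Robins et al., 2009).

*The graph.* All nodes have bump noise, with density $\varphi$. Let $\mathrm{sg}(x)=[2x]$, and let $\mathrm{sel}(x)$ be $2-|x|$ clipped to $[0,1]$. Fix $\epsilon\le1/2$. Arrange slots $l=1,\dots,hn$ in $h$ consecutive groups of size $n$. Slot $l$ has a sign $\xi_{l,t}\in\{\pm1\}$ in round $t$, and three nodes.

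- $U_l$ has an action $a_l\in\{0,1\}$, fixed to $1$ in the last slot of a group. Its mean is $3a_l-3$ if $l$ starts a group or $U_{l-1}\le-2$. Otherwise its mean is $3$ for $U_{l-1}\ge-1$, with linear interpolation in between.
- $S_l$ has mean $\epsilon\,\xi_{l,t}\,\mathrm{sel}(U_l)$.
- $V_l$ has mean $2c_l\,\mathrm{sg}(V_{l-1})$, where $c_l=1-\mathrm{sel}(U_l)+\mathrm{sel}(U_l)\,\mathrm{sg}(S_l)$ and $\mathrm{sg}(V_0)=1$.

The reward is $(1+\mathrm{sg}(V_{hn}))/2$. In each group, $\mathrm{sel}(U_l)=1$ at the first slot with $a_l=1$, and $\mathrm{sel}(U_l)=0$ elsewhere. So each action selects one slot per group. Let $A_j$ contain the actions that make selection $j$. There are $N=n^h$ selections.

*The environments.* Signs are independent across rounds. In environment $0$ they are uniform. In environment $j$ their density with respect to the uniform law is $1+\lambda\prod_{l\in j}\xi_l$, where $0<\lambda\le1/2$. Any selection other than $j$ sees uniform signs.

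Let $\varphi_\pm=\frac12(\varphi(\cdot-\epsilon)\pm\varphi(\cdot+\epsilon))$. Under selection $j$, the selected $S$-values $y_1,\dots,y_h$ have density
$$\prod_i\varphi_+(y_i)+\lambda\prod_i\varphi_-(y_i).$$
Given these values, the law of the other nodes does not depend on the environment. Use $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$, and then (5) with $q=2$. This gives
$$\iota\le\lambda^2\Big(\int\varphi_-^2/\varphi_+\Big)^h\le\lambda^2(2L^2\epsilon^2)^h,$$
where $L$ is the absolute constant of bump noise for $q=2$.

*The gap.* Let $F(c)=\mathbb E[\mathrm{sg}(V_{hn})\mid c_1,\dots,c_{hn}]$. By symmetry of the noise, $F$ is odd in each $c_l$. It is nondecreasing in $c_1$ when the other coordinates are nonnegative. Hence $F\ge0$ on $[0,1]^{hn}$. Also $F(1,\dots,1)=1$.

The function $\varphi_-$ is odd and is nonnegative on $[0,\infty)$. Viewing $F$ as a function of $y$, we thus have $F\prod_i\varphi_-(y_i)\ge0$ everywhere. Actions outside $A_j$ have mean reward $1/2$. Keeping only the region where all $|y_i|\ge1/2$,
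$$g=\frac\lambda2\int F\prod_i\varphi_-(y_i)\,dy\ge\frac\lambda2\Big(\int_{1/2-\epsilon}^{1/2+\epsilon}\varphi\Big)^h\ge\frac\lambda2\big(\epsilon\,\varphi(\tfrac12)\big)^h .$$
Choose $\lambda^2=n^h/(8T(2L^2\epsilon^2)^h)$, which is at most $1/4$ once $T\epsilon^{2h}$ is large. Then (9) gives
$$\mathbb ER(T)\ge\tfrac1{32}\sqrt{(c_0n)^hT},\qquad c_0=\varphi(\tfrac12)^2/(2L^2),\qquad m=3hn .$$

For (c), let $\xi_{l,t}$ be the hidden adversary action at $S_l$. Take $\epsilon=1/2$ and a constant $n\ge\max\{2,4/c_0\}$.

For (d), the adversary plays a new grid point $a'_t\in[0,1]^d$ in each round, with pairwise distances at least $T^{-1/d}$. Take $\epsilon=T^{-1/d}/2$. Each map $a'_t\mapsto\epsilon\xi_{l,t}$ extends to a $1$-Lipschitz function bounded by $\epsilon$, which we use in the mechanism of $S_l$. Since $2h<d$, we have $T\epsilon^{2h}\to\infty$. ∎

## C Proofs for Section 6

### C.1 Proof of Theorem 4

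Rescale so that $\sigma=1$. Let $\bar B=\max\{1,B\}$ and $\tau=2\bar B+\sqrt{2\log(2mT)}$. Along a trajectory, write $\mu_i=\mu_i(s_i)$ and
$$\xi_i=x_i-\mu_i,\qquad\Phi_i=k_i(s_i,\cdot),\qquad\mathsf I=\mathbf 1\{\max_i|\xi_i|\le\tau\},\qquad\bar e=\max_i|e_i| .$$
For a fixed seed, let $\phi(b)$ be the direct sum of $\mathsf I$ and, for each $i$, the five blocks
$$\frac{\mathsf I\,\xi_i\Phi_i}\tau,\qquad\frac{\mu_i\Phi_i}{\bar B},\qquad\Phi_i\otimes\Phi_i,\qquad\frac{\mathsf I\,\xi_i\mu_i}{\bar B\tau},\qquad\frac{\mu_i^2}{\bar B^2}.$$
Run Algorithm 1 with the predictors of Theorem 1 and with
$$\Pi(b,a)=\langle\phi(b),(\Sigma+I/T)^{-1}\phi(a)\rangle,\qquad\Sigma=\sum_ap(a)\,\phi(a)\otimes\phi(a).$$
We verify the hypotheses of Lemma 5.

*Condition (2).* The first part follows from $\Sigma\preceq\Sigma+I/T$. For the second, $\sum_bp(b)\Lambda(b)=\operatorname{tr}\Sigma(\Sigma+I/T)^{-1}$. This trace is monotone and subadditive on positive operators. It is also unchanged when a covariance is replaced by its weighted Gram matrix.

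Split the Gram matrix by blocks, and then split the covariance of each kernel block by the value of $z_i$. All scalar multipliers are at most $1$ in absolute value, and $z_i$ takes at most $\kappa^\Delta$ values in expectation. So (2) holds with $D=3m(1+\kappa^\Delta d_T)$.

*Condition (4).* Call node $i$ good if $|\xi_i|\le\tau$ and $|e_i|\le1/(4m\tau)$. On a good pair, the log-likelihood ratio $y=\sum_i(e_i\xi_i-e_i^2/2)$ satisfies $|y|\le2m\tau\bar e\le1/2$. Good prefixes likewise have likelihood ratio in $[1/2,2]$.

Let $G_1=\mathsf I\,(1+\sum_ie_i\xi_i)$. Then
$$|G-G_1|\le20(m\tau\bar e)^2$$
everywhere. On good pairs this follows from $|e^y-1-y|\le y^2$. If $\mathsf I=0$, both $G$ and $G_1$ vanish. In the remaining case, $G=0$, $4m\tau\bar e>1$ and $|G_1|\le1+m\tau\bar e$.

For $g=\langle\vartheta,\phi\rangle$, we have $(\Pi g-g)(b)=-\frac1T\langle\phi(b),(\Sigma+I/T)^{-1}\vartheta\rangle$. Hence
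$$|(\Pi g-g)(b)|\le\sqrt{\Lambda(b)/T}\,\|\vartheta\|.$$
The function $G_1$ has this form with $\|\vartheta\|^2\le1+2m\bar B^2\tau^2$. So does $e_i^2=f_i^2-2\mu_if_i+\mu_i^2$, with $\|\vartheta\|^2\le6\bar B^4$. By (3),
$$\bar e(b)^2\le\sqrt{\Lambda(b)}\,\big(\|\bar e^2\|_p+3\bar B^2/\sqrt T\big).$$
Now write $\Pi G-G=\Pi(G-G_1)+(\Pi G_1-G_1)+(G_1-G)$. The first part of (4) follows with
$$\Xi=O\Big(m^2\tau^2\big(\|\bar e^2\|_p+\bar B^2/\sqrt T\big)\Big).$$

Let $\varepsilon=\sum_i\mathbb E_Pe_i^4$. Under either law, $\mathsf I=0$ has probability at most $1/T$. Apply Markov's inequality at the first bad node, using $\hat P\le2P$ on good prefixes. This bounds both $P(\text{bad})$ and $\hat P(\text{bad})$ by $1/T+2(4m\tau)^4\varepsilon$. Also,
$$\mathbb E_{\hat P}\bar e^4\le2\varepsilon+16\bar B^4\hat P(\text{bad}).$$
So (4) holds with $\mathcal E=O(m^8\tau^8\bar B^4(\varepsilon+1/T))$.

As in Appendix A.5, $\sum_t\mathcal E_t\le\mathrm{poly}(m,\bar B,\log(T/\delta))$ with probability at least $1-5\delta/8$. Tuning $\eta$ in Lemma 5 proves the first claim.

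*Matérn kernels.* Each action slice is the one-dimensional Matérn kernel, whose spectral density is $O((1+|y|)^{-2\nu-1})$. The self-convolution of this density obeys the same bound. So the RKHS of the slice and that of its square both embed in $H^{\nu+1/2}(\mathbb R)$.

Multiplying by a smooth cutoff embeds their restrictions to $[0,1]$ in the $2\pi$-periodic Sobolev space of the same order. On $[0,1]$, both kernels are therefore dominated in the positive semidefinite order by $C\sum_{j\in\mathbb Z}(1+|j|)^{-2\nu-1}e^{\mathrm ij(a-\tilde a)}$. Subadditivity gives
$$d_T\le\sum_j\min\{1,CT(1+|j|)^{-2\nu-1}\}=O(T^{1/(2\nu+1)}).$$

Each $f_i$ is uniformly Hölder in $a_i$, and shifting a unit Gaussian by $e$ changes it by at most $|e|$ in total variation. Couple the nodes in order. A grid with $\mathrm{poly}(m\bar BT)$ points per node then approximates every expected reward within $1/T$. Apply the first claim on this grid. ∎

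### C.2 Proof of Proposition 5

We keep one data set per accuracy level, as in Valko et al. (2013), and enlarge the regularizer, as in Whitehouse et al. (2023).

We use the following confidence bound (Abbasi-Yadkori, 2012). Let $\hat f$ be the ridge estimate with regularizer $\lambda$ from adaptively chosen inputs. Let $\mathbf K$ be their Gram matrix and $V=\lambda I+\sum\Phi\otimes\Phi$. With probability at least $1-\delta'$, at all times and all inputs $s$,
$$|f(s)-\hat f(s)|\le\Big(B\sqrt\lambda+\sigma\sqrt{\log\det(I+\mathbf K/\lambda)+2\log(1/\delta')}\Big)\|\Phi(s)\|_{V^{-1}} .$$

We first show that, for $\lambda\ge1$ and at most $n$ inputs,
$$\log\det(I+\mathbf K/\lambda)\le6C_\gamma(n/\lambda)^\theta.\tag{10}$$
Let $S$ contain each input independently with probability $1/\lambda$. Put $y=n/\lambda$ and $c=2C_\gamma y^{\theta-1}$. Expanding in principal minors gives
$$\det(I+\mathbf K/\lambda)=\mathbb E\det(I+\mathbf K_S)\le\mathbb Ee^{2C_\gamma|S|^\theta}\le\mathbb Ee^{c(y+|S|)} .$$
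If $c\le1$, the right side is at most $e^{3cy}$. If $c>1$, then $\log\det(I+\mathbf K/\lambda)\le y\le3cy$. This proves (10).

Use the scales $\epsilon_1,\dots,\epsilon_J$ of Lemma 2, and set
$$\varrho=\frac{1+\theta}{1-\theta},\qquad\beta_0=B+\sigma\sqrt{6C_\gamma+2\log(2mJ/\delta)},$$
$$n_j=\big\lceil(12C_\gamma\beta_0^2/\epsilon_j^2)^\varrho\big\rceil,\qquad\lambda_j=n_j^{\theta/(1+\theta)} .$$
Scale $j$ runs ridge regression with regularizer $\lambda_j$. It stores an observation only if the width $\beta_0\sqrt{\lambda_j}\,\|\Phi(s_t)\|_{V^{-1}}$ exceeds $\epsilon_j$.

By (10), the log-determinant of up to $n_j$ stored points is at most $6C_\gamma\lambda_j$. The squared norms $\|\Phi(s_t)\|^2_{V^{-1}}\le1$ at the times of storage sum to at most twice the log-determinant. Storing $n_j$ points would thus give $n_j\epsilon_j^2<12C_\gamma\beta_0^2\lambda_j^2$, contrary to the choice of $n_j$. So fewer than $n_j$ points are stored, and with probability at least $1-\delta/2$ all widths are valid error bounds.

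At an input $s$, predict with the finest scale $j$ whose width is at most $\epsilon_j$, and clip to $[-B,B]$. Predict $0$ if there is no such scale. Then $|e_t|\le B$ always, and $|e_t|>\epsilon_j$ only when scale $j$ stores the observation. Since $q\ge2\varrho$,
$$\sum_t|e_t|^q\le B^q+\sum_j(2\epsilon_j)^q(n_j-1)\le B^q+2^qJB^{q-2\varrho}(12C_\gamma\beta_0^2)^\varrho .$$
This is (1), and (8) gives the regret bound. ∎
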